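# The Interior of the Corruption Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder that gives each coordinate its own noise level follows a path on the corruption lattice of Tsui, Gu and Liu, with diffusion and autoregression at the extremes. We ask whether a path in between can be much faster than both, and whether such a path can be certified before decoding. The answer to both questions is yes. For every distribution and every sparse graph on its coordinates, we construct a path whose dependence cost is controlled by the entries of the diffusion denoiser's Jacobian that lie outside the graph. No Markov or mixing assumption is made. When these entries have bounded total weight, $d$ coordinates take polylogarithmically many steps on a grid, and $\exp(O(\sqrt{\log d}))$ steps on any graph of bounded degree. The second bound is optimal over the whole lattice. On one well-conditioned Gaussian Markov field, diffusion needs $\Omega(d)$ steps, every masked order needs $d^{\Omega(1)}$, and the fewest steps $T$ with at most $\Lambda$ advances per coordinate satisfy $\log T\asymp \log d/\log(2\Lambda)+\sqrt{\log d}$. On a second field, four steps through one interior level suffice, while both extremes need nearly $d$.

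## 1 Introduction

Diffusion moves all coordinates together in small increments. Autoregressive and masked decoders move a few coordinates at a time, all the way to their clean values. Many recent models mix the two by keeping a separate noise level for each frame or patch (Chen et al., 2024; Ruhe et al., 2024; Papa et al., 2026). Tsui et al. (2026) represent all these decoders as monotone paths on one lattice, and charge each path for the dependence lost in its parallel steps.

Their results leave the value of the lattice's interior unsettled. Under their assumptions, the fewest steps at zero cost equal the treedepth of the data's graph, and a masked schedule attains this number. In their text experiment, an interior level made decoding worse at every budget. It remained possible that no path ever improves much on the better of the two extremes.

Prediction is unsettled as well. They compare schedules through a kernel of pairwise dependence, but their theory shows only that the kernel bounds the cost from below. A certificate needs an upper bound, which must control dependence of every order. It should also use only what a pretrained diffusion model provides, namely the states at which all levels are equal. A hybrid path spends almost all its steps at other states.

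Our contributions are:

- **A certificate for every distribution.** A schedule built from a colouring of a sparse graph pays essentially only for the pairwise kernel outside that graph, measured at equal levels (Theorem 1). Its length depends on the degree and growth of the graph, whatever the treedepth.
- **The exchange rate between levels and steps.** On a Gaussian Markov field we determine the fewest steps for every number of levels, up to constants in the exponent (Theorem 2). The lower bound covers every path on the lattice and shows that our schedule is optimal.
- **A nearly maximal gap.** One interior level can reduce the number of steps from $d/(8\log d)$ to four (Theorem 3).

| Steps needed for cost at most 1 | Field of Theorem 2 | Field of Theorem 3 |
|---|---|---|
| best diffusion schedule | $\Omega(d)$ | $\Omega(d)$ |
| best masked schedule | $d^{\Theta(1)}$ | $\Omega(d/\log d)$ |
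| best path on the lattice | $\exp(\Theta(\sqrt{\log d}))$ | at most 4 |

Appendix A discusses earlier work. Appendices B to D contain the proofs.

## 2 Schedules and Their Cost

Let $X=(X_1,\dots,X_d)$ have coordinates in $\mathbb R^m$, with $\mathbb E|X|^2<\infty$. For independent standard Brownian motions $B_i$, independent of $X$, put
$$Y_i(s)=sX_i+B_i(s).$$
Then $Y_i(s)/s$ is $X_i$ with Gaussian noise of variance $1/s$. We call $s$ the *level*. Levels range over $[0,s_{\max}]$, and the clean data are $Y(s_{\max})/s_{\max}$. This is the Gaussian lattice of Tsui et al. for data with noise floor $1/s_{\max}$, whose added noise variance is $1/s-1/s_{\max}$. Section 3.2 treats discrete tokens.

A *schedule* is a coordinatewise nondecreasing sequence of level vectors $s^0=0,s^1,\dots,s^T=s_{\max}\mathbf 1$. Step $t$ *advances* the coordinates in $S_t=\{i:s_i^{t+1}>s_i^t\}$. The decoder draws their new values independently, each from its exact conditional law given the current state $Y(s^t)=(Y_i(s_i^t))_i$. The *cost* of the schedule is
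$$\sum_{t<T}\mathbb E\,\mathrm{TC}\big((Y_i(s_i^{t+1}))_{i\in S_t}\,\big|\,Y(s^t)\big),$$
where the total correlation $\mathrm{TC}$ is the Kullback–Leibler divergence of a joint law from the product of its marginals. The cost equals the divergence between the exact and the decoded path, and it bounds the divergence between the finished samples (Tsui et al., 2026, Proposition 1).

A schedule is *synchronised* if every $s^t$ is a multiple of $\mathbf 1$, as in diffusion. It is *masked* if it advances each coordinate once, as in autoregression and parallel unmasking.

**Lemma 1 (Comparison law).** *Let $P$ be the exact law of the values along a schedule. Let $R$ be any law under which the values drawn in each step are independent given the earlier ones. Then the cost is at most $D_{\mathrm{KL}}(P\|R)$. The same holds if the value of an advance is taken to be the whole piece of the trajectory $Y_i$ that it covers.*

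Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants.

## 3 Certifying a Schedule from the Kernel

### 3.1 The coloured schedule

The diffusion denoiser at level $s$ maps $Y(s)/s$ to $\mathbb E[X\mid Y(s)]$. Its Jacobian is $s\,\mathrm{Cov}(X\mid Y(s))$. Our *kernel* is the mean square of one block of this Jacobian,
$$\kappa_{ij}(s)=s^2\,\mathbb E\big\|\mathrm{Cov}(X_i,X_j\mid Y(s))\big\|^2 .$$
It measures how far the prediction of $X_i$ moves when input $j$ is perturbed, as does the displacement kernel of Tsui et al.

Let $G$ be any graph on the coordinates, and let $N_i$ consist of $i$ and its neighbours. The *weight of the kernel outside $G$* is
$$K_G=\int_0^{s_{\max}}\sum_i\sum_{j\notin N_i}\kappa_{ij}(s)\,\frac{ds}{s}.$$

**Definition 1 (Coloured schedule).** Fix an integer $k\ge1$, a number $h>0$, and a level $s_{\min}$ such that $s_{\max}/s_{\min}$ is a power of $1+h$. Colour the vertices so that distinct vertices of one colour are at distance greater than $16k$ in $G$. A *sweep* raises all coordinates from a level $s$ to $(1+h)s$, one colour per step. The *coloured schedule* moves all coordinates to $s_{\min}$ in one step, and then repeats sweeps until it reaches $s_{\max}$.

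**Theorem 1 (The kernel bounds the cost).** *Let $G$ have maximum degree at most $r$, where $r\ge2$. Let $L\ge m+\log d$ and $h\le(CrL)^{-12}$, and put $W=\log(s_{\max}/s_{\min})$. For every distribution of $X$, the coloured schedule has cost at most*
$$\tfrac12 s_{\min}\mathbb E|X|^2+C\,rLh\,K_G+CW\big(d\,h^k+e^{-L}\big).$$

The kernel on the edges of $G$ does not appear, so neighbours may be arbitrarily dependent. The data need not be Markov on $G$.

The proof compares the denoiser with one that sees fresh values only in a neighbourhood. For a sweep that starts at level $s$, and $t\in[s,(1+h)s]$, let
$$\Delta_i(t)=\mathbb E\big|\,\mathbb E[X_i\mid Y(t)]-\mathbb E[X_i\mid Y_{N_i}(t),Y(s)]\,\big|^2 .$$
The next two propositions hold under the hypotheses of Theorem 1.

**Proposition 1 (The cost of a sweep).** *The sweep costs at most*
$$\frac12\int_s^{(1+h)s}\sum_i\Delta_i(t)\,dt+3dh^{k+1}+he^{-L}.$$

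**Proposition 2 (From denoisers to pairs).**
$$\int_s^{(1+h)s}\sum_i\Delta_i(t)\,dt\le CrLh\int_s^{(1+h)s}\sum_i\sum_{j\notin N_i}\kappa_{ij}(t)\,\frac{dt}{t}+he^{-L}.$$

For Proposition 1, we run the diffusion with the restricted denoisers. Over one sweep its trajectories form a Gibbs measure whose interactions are weak because $h$ is small. Distant trajectories are then almost independent under any conditioning, which covers the unequal levels inside the sweep. For Proposition 2, a power-series argument shows that the kernel cannot grow much when one neighbourhood runs slightly ahead of the other coordinates.

Proposition 1 also gives a certificate from a training loss. Take any denoiser whose $i$th output reads only $Y_{N_i}(t)$. Conditional expectation is an orthogonal projection, so $\sum_i\Delta_i(t)$ is at most that denoiser's excess mean squared error.

### 3.2 The number of steps

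**Corollary 1 (Step counts).** *Suppose that $\mathbb E|X|^2\le dm$, $s_{\max}\ge1$ and $0<\varepsilon\le1/2$. Put $\ell=\log(2dms_{\max}/\varepsilon)$.*

*(a) If $G$ has maximum degree at most $r$, where $r\ge 2$, some coloured schedule has cost at most $\varepsilon$ and at most*
$$(1+K_G/\varepsilon)\,(rm\ell)^C\exp\big(C\sqrt{\ell\log r}\big)$$
*steps.*

*(b) If the coordinates are sites of $\mathbb Z^D$ and $G$ joins sites within Chebyshev distance $\varrho\ge1$, then $(1+K_G/\varepsilon)(2\varrho m\ell)^{CD}$ steps suffice.*

The corollary covers tokens embedded as $q$ points at mutual distance at least 1. At level $s$, the nearest point to $Y_i(s)/s$ is wrong with probability at most $qe^{-s/8}$. Take $s_{\max}=C\log(dq/\varepsilon)$. By Fano's inequality, one further step to the exact tokens costs at most $\sum_iH(X_i\mid Y_i(s_{\max}))\le\varepsilon$.

## 4 The Exchange between Levels and Steps

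The coloured schedule advances every coordinate many times. We now show that many advances are necessary, and that the exponent in Corollary 1(a) has the right order. Let $T(\Lambda)$ be the fewest steps of a schedule that has cost at most 1 and advances each coordinate at most $\Lambda$ times. The schedule may depend on the distribution in any way.

**Theorem 2 (Levels against steps).** *For infinitely many $d$ there is a Gaussian $X$, with $m=3$ and $s_{\max}=1$, and a graph $G$ of degree at most $C$, with the following properties.*

*(a) The clean data are Markov on $G$, their covariance has condition number $5/4$, and $K_G=0$.*

*(b) Every synchronised schedule with $T$ steps costs at least $cd/T$.*

*(c) Every schedule with $T$ steps and at most $\Lambda$ advances per coordinate costs at least $\sqrt d$ if $\log(2\Lambda)\log(2T)\le c\log d$.*

*(d) For every $\Lambda\ge1$,*
$$c\Big(\frac{\log d}{\log 2\Lambda}+\sqrt{\log d}\Big)\le\log T(\Lambda)\le C\Big(\frac{\log d}{\log 2\Lambda}+\sqrt{\log d}\Big).$$

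Masked schedules have $\Lambda=1$ and need polynomially many steps, as does any bounded number of levels. The step count becomes $d^{o(1)}$ exactly when $\Lambda\to\infty$.

The field consists of sums and differences of independent latent variables along the edges of a graph. Observing a sum and a difference at equal levels leaves the two latents independent. Unequal levels couple them in proportion to the gap. A schedule with few levels must either move most coordinates at once or open gaps of order $1/\Lambda$ on many edges. In the second case, dependence travels along those edges and loses only a factor of order $\Lambda$ per edge. Some step must then advance many pairs of coordinates that are only $O(\log T)$ such edges apart.

## 5 One Interior Level

When the data have structure at two amplitudes, a single interior level can give almost the largest possible gain.

**Theorem 3 (Four steps against nearly $d$).** *For every sufficiently large even $d$ there is a Gaussian $X$, with $m=3$ and $s_{\max}=d^4$, with the following properties.*

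*(a) A schedule with four steps and one interior level costs at most $9/d$.*

*(b) Every masked schedule with $T\le d/(8\log d)$ steps costs at least $cd/T$. Its finished sample has the same divergence from the data.*

*(c) Every synchronised schedule with $T$ steps costs at least $d/(36T)$. Its finished sample has divergence at least $cd/T^2$.*

Each coordinate holds a coarse value and a faint detail that depends on all the coarse values. A masked step must reveal both. An interior level reveals the coarse values first, after which the details are almost independent. A third component, shared within pairs of coordinates, penalises synchronised steps.

For Gaussian data, the cost of a step depends only on its two level vectors. The cost of a rule that picks its next levels from the values seen so far is therefore an average of costs of fixed schedules. So the cost lower bounds in Theorems 2 and 3 also hold for adaptive rules, including selection by confidence.

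## 6 Conclusion

Paths through the interior of the corruption lattice can need far fewer steps than every synchronised and every masked schedule. A pairwise kernel measured along ordinary diffusion suffices to certify such a path: put the large entries in a graph, colour it, and advance the colours in turn by small increments. Theorem 2 shows that both the small increments and the resulting step count can be necessary.

The results assume exact transition laws, and the constants are not tuned for practice. We have not measured $K_G$ on real data. The lower bounds use continuous data and concern schedules on the lattice, so they do not constrain samplers with rejection steps or higher-order solvers. Except where the finished sample is mentioned, they bound the cost of the path.

## Appendix A. Related Work

### A.1 Step counts and separations

The lattice, its cost and the proposal to predict that cost from pairs are due to Tsui et al. (2026). They also identify the saving obtained by revealing a set in two stages, which Theorem 3 exploits.

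For masked schedules, Chen et al. (2025) bound the steps by the total or dual total correlation of the data. Wen et al. (2026) determine the fewest steps of adaptive masked rules for several families. Their lower bounds find many dependent pairs within a step. So does ours, which must also handle arbitrary real levels.

Chen and Wang (2026) show that synchronised diffusion needs a number of steps at most nearly linear in the dual total correlation. That quantity is of order $d$ for the field of Theorem 2. They also separate Gaussian and uniform diffusion from masking, with about $\sqrt d$ against about $d$ queries, for an unknown target and an adversarial approximate oracle. Our separations are superpolynomial, hold for a known target with exact conditionals, and set hybrid paths against both extremes. Their lower bounds cover all query algorithms, whereas ours cover schedules.

Samplers with richer updates can reach high accuracy along the synchronised path (Chen et al., 2026; Gatmiry et al., 2026). Their steps are not the independent draws studied here.

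### A.2 Locality and colouring

The closest construction to Definition 1 is that of Hu et al. (2025), who adapt an argument of Sang and Hsieh (2025). They reverse a diffusion on a grid by reorganised local channels, assuming that conditional mutual information between regions decays exponentially. Gottwald et al. (2025) study local approximations of the score. Theorem 1 assumes no decay, allows any sparse graph, and needs only pairwise quantities at equal levels.

Updating colour classes in turn is standard in Gibbs sampling (Gonzalez et al., 2011). Colouring combined with small increments appears in the simulation of sparse Hamiltonians, where step counts of the form $\exp(O(\sqrt{\log(1/\varepsilon)}))$ also arise (Berry et al., 2007).

Our proofs use the Gibbs description of interacting diffusions (Deuschel, 1987; Lacker et al., 2021), a coupling in the manner of Dobrushin (1968), and the path expansion of Jones and West (2005). Lemma 2 is related in purpose to the reverse data processing inequality of Chen and Wang (2026). The filtering facts we use are in Chapters 7 and 8 of Liptser and Shiryaev (2001).

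## Appendix B. The Coloured Schedule

Throughout, we use the fact that the current values $Y_i(s_i)$ are sufficient for $X$. Adding earlier values to a conditioning changes no posterior.

**Proof of Lemma 1.** For a joint law $p$ with marginals $p_i$ and any product law $\bigotimes_i q_i$,
$$D_{\mathrm{KL}}\Big(p\,\Big\|\bigotimes_i q_i\Big)=\mathrm{TC}(p)+\sum_iD_{\mathrm{KL}}(p_i\|q_i)\ge \mathrm{TC}(p).$$
Apply this at each step and use the chain rule. A piece of trajectory is equivalent to its endpoints together with a Brownian bridge. The bridges are independent of each other and of all endpoint values, so including them changes no total correlation. ∎

**Conventions for B.1 and B.2.** Replacing $X$ by $\sqrt sX$ and $Y(t)$ by $Y(st)/\sqrt s$ leaves both propositions unchanged, so we take $s=1$.

Let $M=\lceil C_0L\rceil$. Call a quantity *negligible* if it is at most $C(dM)^Ce^{-cM}$, with constants that do not depend on $C_0$. Since $L\ge1+\log d$, a large absolute $C_0$ makes every negligible quantity below at most $e^{-L}$. We then choose the constant in the hypothesis on $h$ so that
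$$h\le(100rM)^{-12}.$$
If $x\sim\mathcal N(0,vI_m)$ with $v\le2$, then
$$\mathbb Ee^{|x|^2/8}\le2^{m/2}\le e^M,\qquad \mathbb P(|x|^2>16M)\le e^{-M}.\tag{1}$$

### B.1 The cost of a sweep

**Proof of Proposition 1.** Put $x_i=X_i-Y_i(1)$, whose unconditional law is $\mathcal N(0,I_m)$. For $t\in[0,h]$ put
$$\xi_i(t)=Y_i(1+t)-(1+t)Y_i(1)=tx_i+\beta_i(t).$$
The $\beta_i$ are Brownian motions independent of $(X,Y(1))$. Define
$$u_i(t)=\mathbb E[x_i\mid Y(1),\xi(t)],\qquad v_i(t)=\mathbb E[x_i\mid Y(1),\xi_{N_i}(t)].$$
Then $\mathbb E|u_i(t)-v_i(t)|^2=\Delta_i(1+t)$.

The laws $P$, $Q$ and $R$ below are laws of $\xi$ given $Y(1)$. Divergences and probabilities are averaged over $Y(1)$. The exact law $P$ has density $\exp(\int u\cdot d\xi-\frac12\int|u|^2dt)$ with respect to Wiener measure, and under $P$ the process $\xi-\int u\,dt$ is a Brownian motion.

*Step 1: a Gibbs measure close to $P$.* Let
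$$\Phi_i(t)=\int_0^tv_i\cdot d\xi_i-\frac12\int_0^t|v_i|^2,$$
and let $\tau_i$ be the first time that $|\Phi_i|$ reaches $\lambda=16M\sqrt h$. Define $Q$ by the density $\exp\sum_i\Phi_i(\tau_i\wedge h)$ with respect to Wiener measure. This is a bounded stochastic exponential, so $Q$ is a probability law.

We bound the probability of stopping. Each $v_i$ is a martingale of conditional means of $x_i$. By (1) and Doob's inequality, $|x_i|^2\le16M$ and $\sup_t|v_i(t)|^2\le16M$ outside an event of probability $2e^{-M}$. Write
$$\Phi_i=\int v_i\cdot d\beta_i+\int\big(v_i\cdot x_i-\tfrac12|v_i|^2\big)dt .$$
When both bounds hold, the second term is at most $24Mh<\lambda/2$ in absolute value, and the first has quadratic variation at most $16Mh$. The exponential martingale inequality gives
$$\mathbb P(\tau_i\le h)\le2e^{-M}+2\exp\Big(-\frac{(\lambda/2)^2}{32Mh}\Big)\le4e^{-M}.$$
From the two densities,
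$$D_{\mathrm{KL}}(P\|Q)=\frac12\sum_i\mathbb E\int_0^h|u_i-v_i\mathbf 1_{t<\tau_i}|^2dt\le\frac12\int_0^h\sum_i\Delta_i(1+t)\,dt+he^{-L}.\tag{2}$$
The inequality holds because $\mathbb E\,|u_i|^2\mathbf 1_{\tau_i\le h}\le(\mathbb E|x_i|^4\,\mathbb P(\tau_i\le h))^{1/2}$, whose sum over $i$ is negligible.

*Step 2: decay under every conditioning.* The potential $\Phi_i(\tau_i\wedge h)$ depends only on the trajectories in $N_i$ and is bounded by $\lambda$. Put $\gamma=(r+1)\lambda$. Under $Q$, the density of $\xi_i$ given all other trajectories lies in $[e^{-2\gamma},e^{2\gamma}]$. It depends only on the other vertices within distance 2 of $i$. There are at most $r^2$ of these, and we call them the *partners* of $i$.

Any two such conditional laws, or mixtures of them, differ by at most $1-e^{-2\gamma}\le2\gamma$ in total variation. Put
$$\alpha=2\gamma r^2\le48r^3M\sqrt h\le h^{1/4}.$$

Consider two conditionings of $Q$ on the same set of vertices, not containing $i$, that agree within distance $2n$ of $i$. Let $\eta_n$ be the supremum of the total variation between the resulting laws of $\xi_i$, over all $i$ and all such conditionings. Then $\eta_0\le2\gamma$.

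For $n\ge1$, couple the unconditioned partners of $i$ one at a time. As long as they have agreed, the two conditionings agree within distance $2(n-1)$ of the next partner. So some partner disagrees with probability at most $r^2\eta_{n-1}$, and $\eta_n\le\alpha\eta_{n-1}$.

By induction, the probability that some partner disagrees is at most $\alpha^n$. The two densities of $\xi_i$ then differ pointwise by at most $e^{2\gamma}\alpha^n$, and their logarithms differ by at most $e^{4\gamma}\alpha^n\le3\alpha^n$.

*Step 3: the comparison law.* Order the vertices by colour, and within a colour arbitrarily. Then $Q$ is the product over $i$ of the laws of $\xi_i$ given all earlier vertices. Let $R$ be the product of the $Q$-laws of $\xi_i$ given the earlier colours only.

Each factor of $R$ is an average of the corresponding factor of $Q$ over trajectories at distance greater than $16k$ from $i$. Step 2 with $n=8k$ gives
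$$\log\frac{dQ}{dR}\le3d\alpha^{8k}\le3dh^{k+1}.$$
Hence $D_{\mathrm{KL}}(P\|R)\le D_{\mathrm{KL}}(P\|Q)+3dh^{k+1}$. Under $R$, the trajectories of one colour are independent given the earlier colours. Lemma 1, applied to the sweep given $Y(1)$, and (2) complete the proof. ∎

### B.2 From denoisers to pairs

Let $z$ and $\varphi$ be bounded random vectors, and let $\xi(a)=az+\beta(a)$ for an independent Brownian motion $\beta$. The filtering equation and Itô's isometry give
$$V(a):=\mathbb E\big|\mathbb E[\varphi\mid\xi(a)]-\mathbb E\varphi\big|^2=\int_0^a\mathbb E\|\mathrm{Cov}(\varphi,z\mid\xi(t))\|^2dt.\tag{3}$$
For weak observations, the integrand at a single time controls the whole integral, even a little beyond that time.

**Lemma 2 (Running slightly ahead).** *Suppose that $|\varphi|\le1$, $|z|\le\rho$, $0<\tau\le a\le(1+1/M)\tau$ and $a\rho^2\le1/(16M)$. Then*
$$V(a)\le C\tau\,\mathbb E\|\mathrm{Cov}(\varphi,z\mid\xi(\tau))\|^2+Ce^{-M}.$$

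*Proof.* Centre $\varphi$, so that $|\varphi|\le2$. For $t\le a$ let $\mu_t=\mathcal N(0,tI)$. The law of $\xi(t)$ has density $Z_t(y)=\mathbb Ee^{y\cdot z-t|z|^2/2}$ with respect to $\mu_t$. With $f_t(y)=\mathbb E[\varphi\mid\xi(t)=y]$, we have $V(t)=\int|f_t|^2Z_t\,d\mu_t$.

If $(\varphi',z')$ is an independent copy of $(\varphi,z)$, then
$$\Xi(t):=\int|f_t|^2Z_t^2\,d\mu_t=\mathbb E\big[\varphi\cdot\varphi'\,e^{tz\cdot z'}\big]=\sum_{n\ge0}\frac{t^n}{n!}\big\|\mathbb E[\varphi\otimes z^{\otimes n}]\big\|^2 .$$
From $\tau$ to $a$, each term with $n\le M$ grows by a factor of at most $e$. The other terms of $\Xi(a)$ sum to at most $4\sum_{n>M}16^{-n}$. Thus
$$\Xi(a)\le e\,\Xi(\tau)+e^{-M}.$$

The function $\log Z_t$ is $\rho$-Lipschitz, and by Jensen's inequality its $\mu_t$-mean lies in $[-t\rho^2/2,0]$. Gaussian concentration gives
$$\mu_t\big(Z_t\notin[\tfrac12,2]\big)\le2e^{-1/(8t\rho^2)}\le2e^{-2M}.$$
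Also $\int Z_t^4\,d\mu_t\le e^{6t\rho^2}\le2$. Splitting the integrals according to the size of $Z_t$ yields
$$V(a)\le2\,\Xi(a)+4e^{-2M},\qquad \Xi(\tau)\le2V(\tau)+8e^{-M}.$$

Finally, the negative log-density of $\xi(\tau)$ has Hessian $I/\tau-\mathrm{Cov}(z\mid\xi(\tau)=y)\succeq I/(2\tau)$. The Brascamp–Lieb inequality gives $V(\tau)\le2\tau\,\mathbb E\|\nabla f_\tau\|^2$, and $\nabla f_\tau(y)=\mathrm{Cov}(\varphi,z\mid\xi(\tau)=y)$. Chaining these bounds proves the lemma. ∎

**Proof of Proposition 2.** We start the analysis at the earlier level $s'=1-Mh\ge1/2$. Put $x_i=X_i-Y_i(s')/s'$ and
$$\xi_i(a)=Y_i(s'+a)-(s'+a)Y_i(s')/s'=ax_i+\beta_i(a).$$
The sweep is now the interval from $a_0=Mh$ to $a_1=(M+1)h$, and we index $\Delta_i$ by $a$. Every conditioning below includes $Y(s')$. Let
$$c_{ij}(a)=\mathbb E\|\mathrm{Cov}(x_i,x_j\mid\xi(a))\|^2 .$$
During the sweep, $c_{ij}(a)\le\kappa_{ij}(t)/t$ at $t=s'+a$.

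*Step 1: truncation.* Let $E$ be the event that $|x_i|^2\le16M$ for all $i$. By (1), $\mathbb P(E^c)\le de^{-M}$. The motions $\beta_i$ are independent of $(x,Y(s'))$, so conditioning on $E$ preserves the observation model.

Write $\mathbb E'$ for expectation given $E$. For $\phi=x_i$ or $\phi=x_ix_j^{\mathsf T}$, and any $\sigma$-field $\mathcal G$,
$$\mathbb E[\phi\mid\mathcal G]-\mathbb E'[\phi\mid\mathcal G]=\mathbb E[\phi\mathbf 1_{E^c}\mid\mathcal G]-\mathbb P(E^c\mid\mathcal G)\,\mathbb E'[\phi\mid\mathcal G],$$
where we take a version of $\mathbb E'[\phi\mid\mathcal G]$ bounded by $16M$. Since $x$ is Gaussian, the right side has negligible $L^4$ norm.

Both $\Delta_i$ and $c_{ij}$ are expectations of polynomials of degree at most four in such conditional means. Replacing the conditional means, and then the outer expectation, changes each by a negligible amount. The total effect on the proposition is $h$ times a negligible amount. We therefore work given $E$ from now on.

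*Step 2: one neighbourhood ahead.* Fix $i$. Let $\mathcal G(a,\tau)$ be generated by $Y(s')$, the trajectories in $N_i$ up to time $a$, and the other trajectories up to time $\tau$. Put
$$c_{ij}(a,\tau)=\mathbb E\|\mathrm{Cov}(x_i,x_j\mid\mathcal G(a,\tau))\|^2 .$$
Applying (3) given $\mathcal G(a,a_0)$,
$$\Delta_i(a)=\int_{a_0}^a\sum_{j\notin N_i}c_{ij}(a,\tau)\,d\tau.\tag{4}$$

*Step 3: vertices at distance two.* Let $u=\mathbb E[x\mid\mathcal G(a,a)]$, and abbreviate $\mathcal G=\mathcal G(a,\tau)$ for $a_0\le\tau\le a$. The law of total covariance gives
$$\mathrm{Cov}(x_i,x_j\mid\mathcal G)=\mathbb E\big[\mathrm{Cov}(x_i,x_j\mid\mathcal G(a,a))\,\big|\,\mathcal G\big]+\mathbb E\big[(u_i-\mathbb E[u_i\mid\mathcal G])\,u_j^{\mathsf T}\,\big|\,\mathcal G\big].$$
We have $|u_j|^2\le16M$ and $\mathbb E|u_i-\mathbb E[u_i\mid\mathcal G]|^2\le\Delta_i(a)$. Hence
$$c_{ij}(a,\tau)\le2c_{ij}(a)+32M\Delta_i(a).$$
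Use this in (4) for the at most $r^2$ vertices at distance two. Since $32Mr^2h\le1/2$, their $\Delta_i$ terms can be absorbed on the left:
$$\Delta_i(a)\le4h\sum_{j\notin N_i}c_{ij}(a)+2\int_{a_0}^a\sum_{j:\ \mathrm{dist}(i,j)\ge3}c_{ij}(a,\tau)\,d\tau.\tag{5}$$

*Step 4: vertices at distance at least three.* Fix such a $j$ and a time $\tau\in[a_0,a_1]$. Apply (3) and Lemma 2 given $\mathcal G(0,\tau)$, with
$$z=x_{N_i},\qquad\varphi=x_j/(4\sqrt M),\qquad\rho^2=16M(r+1),\qquad a=a_1 .$$
The hypotheses hold because $a_1/a_0=1+1/M$ and $h\le(100rM)^{-12}$. We obtain
$$\int_\tau^{a_1}c_{ij}(a,\tau)\,da\le CMh\sum_{l\in N_i}c_{lj}(\tau)+CMe^{-M}.\tag{6}$$
Every pair $(l,j)$ on the right has $j\notin N_l$, and each pair arises from at most $r+1$ choices of $i$.

Integrate (5) over $a$, exchange the two integrals, insert (6) and sum over $i$. The result is at most $CrMh\int_{a_0}^{a_1}\sum_l\sum_{j\notin N_l}c_{lj}(\tau)\,d\tau$, plus $h$ times a negligible amount. ∎

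### B.3 The whole path

**Proof of Theorem 1.** Compare the first step with pure noise of variance $s_{\min}$. By Lemma 1 and convexity of the divergence, it costs at most $s_{\min}\mathbb E|X|^2/2$. There are at most $2W/h$ sweeps. Sum Propositions 1 and 2 over them. ∎

**Proof of Corollary 1.** For a large constant $C'$, take $L=m+C'\ell$ and
$$h=\min\Big\{(CrL)^{-12},\ \frac{\varepsilon}{C'rLK_G},\ e^{-C'\ell/k}\Big\}.$$
Choose an admissible $s_{\min}$ in $[\varepsilon/(2dm),\varepsilon/(dm)]$, so that $W\le\ell$. Theorem 1 bounds the cost by $\varepsilon$. With $\chi$ colours, the schedule has at most $1+2\chi\ell/h$ steps.

For (a), greedy colouring gives $\chi\le r^{16k+1}$, and we take $k=\lceil\sqrt{\ell/\log r}\,\rceil$. For (b), we may assume that $\varrho$ is an integer. Take $r=(2\varrho+1)^D$ and $k=\lceil\ell\rceil$, and colour the sites by their residues modulo $16k\varrho+1$. ∎

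## Appendix C. The Field of Sums and Differences

**Lemma 3 (Gaussian steps).** *Let a Gaussian vector divided into blocks have covariance $\Gamma$, with spectrum in $[\lambda_-,\lambda_+]$ and $\lambda_->0$. Let $\Gamma_0$ be the block-diagonal part of $\Gamma$. The total correlation of the blocks lies between $\|\Gamma-\Gamma_0\|^2/(4\lambda_+^2)$ and $\|\Gamma-\Gamma_0\|^2/(4\lambda_-^2)$.*

*Proof.* Put $\Gamma_u=\Gamma_0+u(\Gamma-\Gamma_0)$ and $f(u)=-\frac12\log\det\Gamma_u$. The total correlation is $f(1)-f(0)$. We have $f'(0)=0$ and $f''(u)=\frac12\|\Gamma_u^{-1/2}(\Gamma-\Gamma_0)\Gamma_u^{-1/2}\|^2$. For $u\in[0,1]$ the spectrum of $\Gamma_u$ lies in $[\lambda_-,\lambda_+]$, so Taylor's formula gives both bounds. ∎

### C.1 The construction

We use two classical existence results.

- There is $c_0\in(0,1]$ such that, for all large even $d$, some 3-regular graph $\mathcal T$ on $d$ vertices has at least $c_0\min(|U|,d-|U|)$ edges leaving every vertex set $U$ (Bollobás, 1988).
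- For each fixed $r\ge3$ and infinitely many $n$, some $r$-regular graph $H$ on $n$ vertices has girth $g\ge c_r\log n$, where $c_r>0$ (Erdős and Sachs, 1963).

Fix a multiple $r$ of 6 with $r\ge144/c_0$, and treat it as an absolute constant. Take $n$ large and $d=rn/3$. Both graphs have $rn/2$ edges, and we identify their edge sets by any bijection. The vertices of $\mathcal T$ are the coordinates. Each edge $e$ thus has two ends $b,b'$ in $H$ and two coordinates $e^+,e^-$ in $\mathcal T$.

Give each vertex $b$ of $H$ an independent standard Gaussian $w_b$, and put $\theta=1/(8r)$. For each edge $e=bb'$, assign
$$x_e^+=\sqrt\theta\,(w_b+w_{b'})\ \text{ to coordinate }e^+,\qquad x_e^-=\sqrt\theta\,(w_b-w_{b'})\ \text{ to coordinate }e^- .$$
Every coordinate receives three numbers. This defines $X=Fw$, with $F^{\mathsf T}F=2r\theta I=I/4$. Let $G$ join two coordinates when they involve a common $w_b$. Its degree is at most $12r$.

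At a level vector $s\in[0,1]^d$, the posterior precision of $w$ is
$$A=I+F^{\mathsf T}\mathrm{diag}(s)F,\qquad I\preceq A\preceq\tfrac54I,$$
where each level is repeated three times on the diagonal. The off-diagonal entries of $A$ vanish except on edges $e=bb'$ of $H$, where
$$A_e:=A_{bb'}=\theta\,(s_{e^+}-s_{e^-}).$$

Consider a step from $s$ to $s+\delta$. Divide the increment of each advanced $Y_i$ by $\sqrt{\delta_i}$. The conditional covariance of the result is a principal submatrix of $I+\mathrm{diag}(\delta)^{1/2}FA^{-1}F^{\mathsf T}\mathrm{diag}(\delta)^{1/2}$, with spectrum in $[1,5/4]$. By Lemma 3, the cost of the step is between $1/7$ and $1/4$ times
$$\sum_{i\ne j}\delta_i\delta_j\big\|(FA^{-1}F^{\mathsf T})_{ij}\big\|^2.\tag{7}$$

**Proof of Theorem 2(a) and (b).** The clean data have covariance $I+FF^{\mathsf T}$, with eigenvalues $1$ and $5/4$. Their precision $I-\frac45FF^{\mathsf T}$ vanishes between nonadjacent coordinates, so they are Markov on $G$.

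At a common level $s$, the posterior covariance of $X$ is $FF^{\mathsf T}/(1+s/4)$. Hence $K_G=0$. Outside its diagonal blocks, $FF^{\mathsf T}$ has at least $cd$ entries equal to $\pm\theta$. By (7), a synchronised step of height $\delta$ costs at least $cd\delta^2$. The heights sum to 1, so their squares sum to at least $1/T$. ∎

### C.2 Dependence along unequal levels

Let $\zeta\in(0,1]$. Call an edge *$\zeta$-open* at $s$ if its *gap* $|s_{e^+}-s_{e^-}|$ is at least $\zeta$.

**Lemma 4 (Transmission).** *Let $e\ne e'$ be edges. Suppose that an end of $e$ is joined to an end of $e'$ in $H$ by a path of at most $l$ edges, all $\zeta$-open, where $l\ge 0$ and $2(l+2)<g$. Then, for all four choices of signs,*
$$\big|\mathrm{Cov}(x_e^\pm,x_{e'}^\pm\mid Y(s))\big|\ge\theta\Big(\tfrac14(\theta\zeta/2)^l-8^{1-g/2}\Big).$$

*Proof.* The cofactor expansion of an inverse (Jones and West, 2005) writes $(A^{-1})_{bb'}$ as the sum, over self-avoiding paths $p$ from $b$ to $b'$, of the weights
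$$\omega(p)=\prod_{f\in p}(-A_f)\cdot\det\big((A^{-1})_{p,p}\big).$$
The product runs over the edges of $p$, and the last factor is the principal minor on its vertices. The spectrum of $A^{-1}$ lies in $[4/5,1]$, so adding a vertex multiplies this minor by a number in $[4/5,1]$.

Let $p$ be a shortest open path from an end of $e$ to an end of $e'$. Then $|\omega(p)|\ge\frac12(\theta\zeta/2)^l$. The other ends of $e$ and $e'$ lie off $p$ by minimality, and they are distinct by the girth bound.

The covariance is $\theta$ times a signed sum of four entries of $A^{-1}$. Their expansions contain, respectively, $p$ and its extensions by $e$, by $e'$ and by both. The three extensions have total absolute weight at most $(2\theta+\theta^2)|\omega(p)|\le|\omega(p)|/2$.

Two distinct paths with the same ends contain a cycle, so every other path in these expansions has length greater than $g/2$. Those paths have total absolute weight at most $4\sum_{j>g/2}(r\theta)^j\le8^{1-g/2}$. ∎

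A *mark* is an edge together with one of its two coordinates.

**Lemma 5 (A crowded step).** *Consider a schedule with $T$ steps and at most $\Lambda$ advances per coordinate. Put $\eta=1/(12\Lambda)$, $\zeta=c_0\eta/48$ and $k=\lceil\log_2(24T)\rceil$, and suppose that $2k<g$. Then some step has at least $n/(16T)$ pairs of marks, with all edges and all coordinates distinct, such that:*

- *the step advances every marked coordinate by at least $\zeta/(rT)$;*
- *at the start of the step, the two edges of each pair are joined in $H$ by a $\zeta$-open path of length at most $2k$.*

*Proof.* Let $\mathrm{lo}(t)$ and $\mathrm{hi}(t)$ be the $\lceil d/8\rceil$th smallest and largest entries of $s^t$.

*Case 1: $\mathrm{hi}(t)-\mathrm{lo}(t)<\eta$ for all $t$.* At every time, at least $3d/4$ levels lie in $[\mathrm{lo},\mathrm{lo}+\eta)$.

Suppose that $\mathrm{lo}$ rises by less than $2\eta$ in every step. Then it visits $[4j\eta,4j\eta+2\eta)$ for each $j=0,\dots,3\Lambda-1$. Each of the disjoint intervals $[4j\eta,4j\eta+3\eta)$ is therefore visited by at least $3d/4$ coordinates. Some coordinate takes at least $9\Lambda/4>\Lambda+1$ different levels, which is impossible.

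So some step raises $\mathrm{lo}$ by at least $2\eta$. At least $3d/4$ coordinates start this step at or below the old $\mathrm{hi}$ and end it at or above the new $\mathrm{lo}$. Each of them advances by at least $\eta$.

Let each of these coordinates pick one of its edges. An edge is picked at most twice, so we obtain at least $3d/8\ge3n$ marks with distinct edges and coordinates. Among any $n+1$ edges of $H$, two share a vertex. Removing such pairs greedily gives $n$ pairs joined by paths of length zero.

*Case 2: $\mathrm{hi}(t_0)-\mathrm{lo}(t_0)\ge\eta$ for some $t_0$.* Each threshold in $(\mathrm{lo}(t_0),\mathrm{lo}(t_0)+\eta)$ has at least $d/8$ coordinates on each side, so it cuts at least $c_0d/8$ edges of $\mathcal T$. Integrating over thresholds,
$$\sum_e\min(\mathrm{gap}_e,\eta)\ge c_0d\eta/8=c_0rn\eta/24 .$$
Edges with gap below $2\zeta$ contribute at most $rn\zeta$, which is half of the right side. So at time $t_0$ at least $c_0rn/48\ge3n$ edges have gap at least $2\zeta$.

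These gaps must all close by the end. To locate a step that closes many of them inside a well-connected subgraph, define
$$\psi_e(t)=\min\big\{1,(\mathrm{gap}_e(t)/\zeta-1)_+\big\},\qquad\Psi(t)=\max_{U\subseteq V(H)}\Big(\sum_{e\subseteq U}\psi_e(t)-2|U|\Big).$$
Then $\Psi\ge0$, $\Psi(t_0)\ge n$ and $\Psi(T)=0$. Choose $t$ with $\Psi(t)-\Psi(t+1)\ge n/T$, and let $U$ be an inclusion-minimal maximiser at time $t$.

By minimality, the edges inside $U$ at any vertex of $U$ have total $\psi$-weight greater than 2. Hence the $\zeta$-open edges inside $U$ form a graph of minimum degree at least 3. Since $2k<g$, each ball of radius $k$ in that graph has at least $2^k\ge24T$ vertices.

By the choice of $t$ and $U$,
$$\sum_{e\subseteq U}\big(\psi_e(t)-\psi_e(t+1)\big)\ge n/T .$$
Each term is at most 1, and the terms below $1/(rT)$ contribute at most $n/(2T)$. So at least $n/(2T)$ edges inside $U$ lose weight at least $1/(rT)$. Each of them has a coordinate that advances by at least $\zeta/(rT)$. A coordinate lies on three edges, so we obtain at least $n/(6T)$ marks with distinct edges and coordinates.

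Centre a ball of radius $k$ at one end of each marked edge. Among any collection of more than $n/(24T)$ such balls, two intersect. Greedy pairing gives at least $\frac12\big(\frac n{6T}-\frac n{24T}\big)=\frac n{16T}$ pairs. ∎

**Proof of Theorem 2(c).** Suppose that $\log(2\Lambda)\log(2T)\le c_1\log d$, and take $\zeta$ and $k$ from Lemma 5. Then $k\le Cc_1\log d$, and each of $1/T$, $\zeta$ and $(\theta\zeta/2)^{2k}$ is at least $d^{-Cc_1}$. On the other hand, $g\ge c\log d$.

For a small constant $c_1$ and large $d$, Lemma 4 therefore applies with $l=2k$, and its second term is at most half its first. The pairs of Lemma 5 give distinct terms of (7). The step they belong to costs at least
$$\frac17\cdot\frac n{16T}\Big(\frac\zeta{rT}\Big)^2\Big(\frac\theta8(\theta\zeta/2)^{2k}\Big)^2\ge c\,d^{1-Cc_1}\ge\sqrt d .\qquad∎$$

### C.3 The matching schedule

**Proof of Theorem 2(d).** For the lower bound, apply part (c) to a schedule of cost at most 1 with $T$ steps. It gives $\log(2T)>c\log d/\log(2\Lambda)$. No coordinate advances more than $T$ times, so it also gives $\log^2(2T)>c\log d$.

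For the upper bound, let $k=\lceil\log d/\log(4\Lambda)\rceil$. Colour $G$ with at most $(12r)^{k+2}$ colours so that vertices of one colour are at distance greater than $k+1$. Make $\Lambda$ passes, each of which raises the colours in turn by $1/\Lambda$.

During the pass that starts at level $s$, we have $A=(1+s/4)I+F^{\mathsf T}DF$ for a diagonal matrix $0\preceq D\preceq I/\Lambda$. The Neumann series gives
$$FA^{-1}F^{\mathsf T}=\sum_{j\ge0}(-1)^j(1+s/4)^{-j-1}(FF^{\mathsf T}D)^jFF^{\mathsf T}.$$
The terms with $j\le k$ vanish between distinct coordinates of one colour. The remaining terms have total operator norm at most $(4\Lambda)^{-k}$. By (7), the whole schedule costs at most $d^2(4\Lambda)^{-2k}\le1$. Therefore
$$\log T(\Lambda)\le\log\Lambda+C+\frac{C\log d}{\log2\Lambda}.$$
This is the claim for $\Lambda\le e^{\sqrt{\log d}}$. Larger $\Lambda$ are covered because $T(\Lambda)$ is nonincreasing. ∎

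## Appendix D. The Field with Two Amplitudes

Put $\sigma=d^{-2}$, so that $s_{\max}=\sigma^{-2}$. Let $Z\in\mathbb R^d$ and $U\in\mathbb R^{d/2}$ be independent standard Gaussian vectors. For a $d\times d$ matrix $J$ with $\|J\|_{\mathrm{op}}\le3$, to be chosen in part (b), define
$$X_i=\big(Z_i,\ \sigma(JZ)_i,\ U_{\lceil i/2\rceil}\big).$$

**Proof of Theorem 3(a).** Raise the odd coordinates to level $1/\sigma$, and then the even ones. Next raise the odd coordinates to $s_{\max}$, and then the even ones.

Let $\hat Z$ be the conditional mean of $Z$ given the first components at level $1/\sigma$. The error $Z-\hat Z$ has covariance at most $\sigma I$. Define a comparison law $R$ as follows.

- Each first component follows its exact law given its own past.
- Each third component follows its exact law given the earlier third components.
- In an advance by $\delta$, the second component of coordinate $i$ receives an independent Gaussian increment of variance $\delta$. Its mean is $0$ in the first two steps and $\delta\sigma(J\hat Z)_i$ in the last two.

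No step advances two coordinates that share an entry of $U$. Hence $R$ is admissible in Lemma 1, and it gives the first and third components their exact joint law. Under the exact law, given $Z$, the second increments are independent Gaussians of variance $\delta$ and mean $\delta\sigma(JZ)_i$. By convexity of the divergence, the cost is at most
$$\tfrac12\sigma\,\mathbb E|JZ|^2+\tfrac12\mathbb E|J(Z-\hat Z)|^2\le\sigma\|J\|^2\le9/d.\qquad∎$$

**Proof of Theorem 3(b).** Consider a masked step that advances $S$ after the set $V$ has been revealed. Let $\Pi_V$ be the coordinate projection onto $V$, and let $J_V$ consist of the rows of $J$ in $V$. The posterior covariance of $Z$ is
$$\Sigma=\big(I+\sigma^{-2}\Pi_V+J_V^{\mathsf T}J_V\big)^{-1}.$$
When $\|J\|_{\mathrm{op}}\le3$, it satisfies $\Sigma\succeq(10I+\sigma^{-2}\Pi_V)^{-1}\succeq\Pi_{V^c}/10$.

Dropping the third components cannot increase total correlation. After we divide the second components by $\sigma$, the step reveals the pairs $(Z_i,(JZ)_i)$ with independent noise of variances $\sigma^2$ and $1$. Their conditional covariance is at most $11I$. Its off-diagonal blocks contain the entries $(\Sigma J_j)_i$ for distinct $i,j\in S$, where $J_j$ is row $j$ written as a column. By Lemma 3, the step costs at least
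$$c\sum_{j\in S}\big|\Sigma_{S\setminus j,\,\cdot}\,J_j\big|^2\ge\frac c{100}\sum_{j\in S}|P_jJ_j|^2 .$$
Here $P_j$ is the orthogonal projection onto the row space of $\Sigma_{S\setminus j,\,\cdot}$. The inequality holds because that matrix contains the block $\Sigma_{S\setminus j,S\setminus j}\succeq I/10$, so its singular values are at least $1/10$. For every $J$, the projection $P_j$ has rank $|S|-1$ and depends only on $J_V$.

Now draw the entries of $J$ independently from $\mathcal N(0,1/d)$. Fix a masked schedule with $T\le d/(8\log d)$ steps, and expose the rows in its order. Then $d\sum_{j=1}^d|P_jJ_j|^2$ is chi-squared with
$$N=\sum_t|S_t|(|S_t|-1)\ge\frac{d^2}T-d\ge\frac{d^2}{2T}\ge4d\log d$$
degrees of freedom. By the Chernoff bound, it is at most $N/10$ with probability at most $(e^{0.9}/10)^{N/2}\le d^{-2d}$.

There are at most $d^d$ masked schedules, and $\|J\|_{\mathrm{op}}\le3$ with probability tending to 1. So one matrix $J$ satisfies the norm bound and makes every such schedule cost at least $cN/d\ge cd/(2T)$. The finished sample of a masked schedule determines its path, so the two divergences are equal. ∎

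**Proof of Theorem 3(c).** At a common level $s$, each entry of $U$ has posterior variance $v=1/(1+2s)$. In a step of height $\delta$, the two increments that carry this entry have equal means, variance $\delta+\delta^2v$ and correlation
$$\rho=\frac\delta{1+2s+\delta}\ge\frac\delta{3s_{\max}}.$$
The $d/2$ pairs are independent, and each costs $-\frac12\log(1-\rho^2)\ge\rho^2/2$. The heights sum to $s_{\max}$, so the total cost is at least $d/(36T)$.

For the finished sample, take the difference of the two third components of $Y(s_{\max})$ in each pair, divided by $\sqrt2$. Under the data, these differences are independent centred Gaussians of variance $s_{\max}$. The decoder draws the two increments independently with equal means. Its differences are therefore independent centred Gaussians of variance
$$\sum_t(\delta_t+\delta_t^2v_t)\ge s_{\max}\Big(1+\frac1{3T}\Big).$$
By data processing, the divergence between the finished samples is at least
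$$\frac d2\,D_{\mathrm{KL}}\Big(\mathcal N(0,1)\,\Big\|\,\mathcal N\big(0,1+\tfrac1{3T}\big)\Big)\ge\frac{cd}{T^2}.\qquad∎$$
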